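\documentclass[prl,showpacs,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The cost of ignoring population size in lowest unique bid auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equilibrium of a lowest unique bid auction must be tuned to the number of players. Bids in large internet auctions follow an exponential law instead. We determine how close to equilibrium a single bidding distribution can be for many population sizes at once, assuming one bid per player and bid amounts negligible compared with the prize. For Poisson populations, every distribution obeys a sum rule with a sharp constant. It implies that, if the mean size ranges over $[a,b]$ with $a\ge1$ and $b$ large, then at some size some number beats a fair lottery ticket by a factor asymptotically at least $1+(\ln^2b-\ln^2a)/(2e)$. A recurrence gives the unique optimal distribution, which attains this factor. If all sizes above a large $a$ are allowed, the smallest worst-case gain from deviating is asymptotic to $\ln a/(ea)$. The exponential law of mean $a/\ln a$ attains this value, and every distribution that does so approaches it in total variation. This last result also holds when the number of players does not fluctuate.
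\end{abstract}

\pacs{02.50.Le, 89.75.-k}

\maketitle

Statistical theories of games with many players usually treat the size of the population, or at least its mean, as a parameter that everybody knows and uses \cite{challet,Myerson98}. Real players carry their habits from one game to the next, while the size changes. Their distance from equilibrium then has two sources: incomplete adaptation, and the fact that one habit cannot suit every size. The second sets a limit that no amount of learning can overcome, and it must be known before the first can be assessed.

Lowest unique bid auctions allow this limit to be computed. Each player picks a positive integer, and the prize goes to the smallest integer picked exactly once. \"Ostling {\em et al.}\ \cite{Ostling} characterized the equilibrium for a Poisson number of players of known mean. Pigolotti {\em et al.}\ \cite{Pigolotti} made it explicit and compared it with internet auctions (see \cite{Mohlin15} for finite prizes and \cite{Baek} for small fixed populations). They found agreement below about $200$ players. In the largest auctions the bids were exponentially distributed, and some numbers were over $60$ times more likely to win than at equilibrium. Later work modeled adaptation, through imitation \cite{Mohlin20} or through turnover of players who arrive with an exponential prior \cite{Juul}. The geometric law $2^{-k}$ had also been proposed as an approximate equilibrium \cite{Flitney}. To our knowledge, no earlier work bounds how well a {\em size-blind} strategy, one that is the same for all sizes, can perform.

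In this Letter we prove such a bound for all bidding distributions, and construct distributions that match it. The solution of Ref.~\cite{Pigolotti} is the case in which the range of sizes shrinks to a point. We find that the winning chances can be kept nearly fair only over a relative range of sizes much smaller than the inverse logarithm of the size. Over wide ranges, the best approximate equilibrium is necessarily exponential. Thus the shape seen in large auctions is the optimal one for a population that disregards the size. The longer proofs are in the {\em Supplementary material}.

As in Ref.~\cite{Pigolotti}, each player places one bid and the item value is taken to infinity, so that payoffs are winning probabilities. Players bid $k$ with probability $p_k$, and their number is Poisson with mean $\lambda$, which we call the size. The numbers of opposing bids on $k=1,2,\dots$ are then independent Poisson variables with means $f_k=\lambda p_k$ \cite{Myerson98}. Put $\phi(f)=fe^{-f}$. The probability $Q_k$ of no unique opposing bid below $k$, and the chance $c_k$ of winning with $k$, are
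\begin{equation}\label{ck}
Q_k(\lambda)=\prod_{j<k}[1-\phi(f_j)],\qquad c_k(\lambda)=e^{-f_k}Q_k .
\end{equation}
The probability that $k$ is the winning number is
\begin{equation}\label{tele}
w_k=Q_k-Q_{k+1}=\lambda p_kc_k .
\end{equation}

Let $\gamma(\lambda)=\sup_kc_k(\lambda)$ be the best available chance. We measure the distance from equilibrium by the {\em advantage} and the {\em regret},
\begin{equation}
A(\lambda)=\lambda\gamma,\qquad R(\lambda)=\gamma-\sum_kp_kc_k .
\end{equation}
The advantage compares the best number with one ticket in a fair lottery. Up to a factor $1+1/\lambda$, it is the peak height in Fig.~4 of Ref.~\cite{Pigolotti}. The regret is the gain from a unilateral deviation, so $R\le\epsilon$ means that $\mathbf p$ is a symmetric $\epsilon$-Nash equilibrium. Since $f_k\to0$, the probability of no winner is $Q_\infty=\lim_kc_k\le\gamma$. Summing (\ref{tele}) therefore gives
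\begin{equation}\label{Rg}
\gamma-\frac1\lambda\le R\le\frac{(\lambda+1)\gamma-1}{\lambda}.
\end{equation}
In particular $\gamma\ge1/(\lambda+1)$. Equality holds at the equilibrium $f_1=\ln(\lambda+1)$, $f_{k+1}=\ln(e^{f_k}-f_k)$ \cite{Ostling,Pigolotti}.

The equilibrium is itself a poor size-blind strategy. Suppose that it is tuned to size $\mu$ and played at size $\lambda=\tau\mu$. Then $c_1=(\mu+1)^{-\tau}$. The numbers $X_k=e^{\mu p_k}$ decrease to $1$ and satisfy $X_k-X_{k+1}=\mu p_k$, so for $\tau>1$
\[
\sum_k\phi(\lambda p_k)=\tau\sum_k\frac{X_k-X_{k+1}}{X_k^{\tau}}
\le\tau\int_1^\infty\frac{dX}{X^\tau}=\frac{\tau}{\tau-1}.
\]
As $1-z\ge e^{-5z/4}$ on $[0,1/e]$, we get $\gamma\ge Q_\infty\ge e^{-5}$ for $\tau\ge4/3$. Now let the size range over $[a,2a]$. If $\mu\le3a/2$, then $A(2a)\ge2e^{-5}a$. Otherwise $A(a)\ge a(1+3a/2)^{-2/3}$. Every tuning thus leaves an advantage of order at least $a^{1/3}$. We will see that the optimum is asymptotic to $(\ln2/e)\ln a$.

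We now derive the lower bound for an arbitrary $\mathbf p$. The idea is that, as $\lambda$ grows, the typical winning number moves to higher bids. If $\gamma$ is small, it must sweep through probability mass quickly, and there is only one unit of mass.

Divide $[0,1)$ into consecutive half-open cells of lengths $p_1,p_2,\dots$. At the point $x$ lying a fraction $t$ into cell $k$, define
\[
Q(x,\lambda)=Q_k(\lambda)\,[1-t\phi(f_k)].
\]
This function of $x$ is continuous and decreases from $1$ to $Q_\infty$, with slope $-\lambda c_k$ in cell $k$. Let $G=\{\lambda:\gamma(\lambda)<e^{-2}\}$. For $\lambda\in G$ there is a unique point $u(\lambda)$ with $Q(u(\lambda),\lambda)=1/e$. Call its cell $\kappa=\kappa(\lambda)$. From (\ref{ck}) and $\sum_jf_j=\lambda$ one has $|\partial_\lambda Q|\le2$, $|\partial_\lambda c_k|\le3$ and $c_k\ge e^{-2\lambda}$. Hence $\gamma$ is continuous, $G$ is open, and $u$ is locally Lipschitz on $G$.

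For $j\le\kappa$ we have $Q_j\ge1/e$ and $c_j\le\gamma$, so
\begin{equation}\label{crowd}
f_j\ge\ln(1/\gamma)-1>1\qquad(j\le\kappa).
\end{equation}
Put $z_j=\phi(f_j)$ for $j<\kappa$ and $z_\kappa=t\phi(f_\kappa)$. At $x=u(\lambda)$,
\[
\lambda\,\partial_\lambda\ln Q=\sum_{j\le\kappa}(f_j-1)\frac{z_j}{1-z_j}\ge\ln(1/\gamma)-2,
\]
because $z/(1-z)\ge-\ln(1-z)$ and $-\sum_j\ln(1-z_j)=1$. Implicit differentiation within cell $\kappa$ gives, for the right derivative,
\begin{equation}\label{speed}
u'(\lambda)=\frac{\partial_\lambda Q}{\lambda c_\kappa}\ge\frac{\ln(1/\gamma)-2}{e\lambda^2c_\kappa}\ge v(\lambda).
\end{equation}
Here, with $[y]_+=\max(y,0)$, we have defined for all $\lambda>0$
\begin{equation}
v(\lambda)=\frac1e\,\frac{[\ln(1/\gamma(\lambda))-2]_+}{\lambda^2\gamma(\lambda)} .
\end{equation}

The point $u$ also moves to the right across the gaps of $G$. Indeed, $\phi$ decreases on $[1,\infty)$, so (\ref{crowd}) gives $Q(u(\lambda),\lambda')>1/e$ for every $\lambda'>\lambda$. Since $v=0$ outside $G$, it follows that $\int_a^bv\,d\lambda\le u(b)-u(a)$ for all $a\le b$ in $G$. Finally, the slope of $Q$ in $x$ is at most $A$ in absolute value, so
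\[
u(a)\ge\frac{1-e^{-1}}{A(a)},\qquad 1-u(b)\ge\frac{e^{-1}-\gamma(b)}{A(b)} .
\]
Adding the three lengths proves the following sum rule.

\begin{theorem}\label{sum}
Every bidding distribution satisfies $\int_0^\infty v\,d\lambda\le1$. If $a\le b$ and $\gamma(a),\gamma(b)<e^{-2}$, then
\begin{equation}\label{rule}
\frac{1-e^{-1}}{A(a)}+\int_a^bv(\lambda)\,d\lambda+\frac{e^{-1}}{A(b)}\le1+\frac1b .
\end{equation}
\end{theorem}

For $a=b$, Eq.~(\ref{rule}) reduces to $\gamma\ge1/(a+1)$. The integral is the extra cost of serving several sizes. It constrains typical sizes as well as the worst one: if $a>e^2K$, the sizes with $A\le K$ fill at most a fraction $2eK/[\ln(a/K)-2]$ of $[a,2a]$. Suppose then that the size of each auction is drawn afresh, uniformly from this interval, and that $\mathbf p$ depends on the past in any way but not on the current size. At every time, the advantage exceeds any fixed $K$ with probability $1-O(1/\ln a)$.

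The sum rule has a converse. Let $I$ be the range of sizes $[a,b]$, read as $[a,\infty)$ if $b=\infty$, and let $\rho(\lambda)$ be the advantage we are willing to tolerate. Give each number in turn the least probability that keeps $\lambda c_k\le\rho$ throughout $I$:
\begin{equation}\label{rec}
q_k=\max_{\lambda\in I}\frac1\lambda\ln\Big\{\frac{\lambda}{\rho(\lambda)}\prod_{j<k}[1-\phi(\lambda q_j)]\Big\}.
\end{equation}
The maximizing size never decreases with $k$, and this makes it possible to bound the total mass.

\begin{theorem}\label{conv}
Let $1\le a\le b\le\infty$ with $a$ finite, and let $\rho$ be positive, continuous and nondecreasing on $I$. If
\begin{equation}\label{suff}
\frac1{\rho(a)}+\frac1e\int_a^b\frac{1+\ln\lambda}{\lambda\rho(\lambda)}\,d\lambda\le1+\frac1b,
\end{equation}
then some bidding distribution has $A\le\rho$ on $I$.
\end{theorem}

Together, the two theorems identify the possible growth rates. For such a $\rho$ on $[1,\infty)$, a distribution with $A=O(\rho)$ exists if and only if
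\begin{equation}\label{test}
\int_1^\infty\frac{\ln\lambda}{\lambda\rho(\lambda)}\,d\lambda<\infty .
\end{equation}
For sufficiency, apply Theorem~\ref{conv} to a large multiple of $\rho$. For necessity, note that at large $\lambda$ the function $\ln\lambda/(\lambda A)$ is at most $3ev$ where $A\le\sqrt\lambda$, and at most $\lambda^{-3/2}\ln\lambda$ elsewhere. Thus $A=O(\ln^2\lambda\,\ln\ln\lambda)$ is impossible, while any higher power of $\ln\ln\lambda$ can be achieved.

With constant $\rho$, the recurrence solves the minimax problem exactly.

\begin{theorem}\label{exact}
Let $1\le a\le b<\infty$. Exactly one distribution minimizes $\max_IA$. It is given by (\ref{rec}) with the unique constant $\rho\in(0,b)$ for which $\sum_kq_k=1$, and the minimum $A^*$ equals this constant. Writing $A^*=(1+\Delta)\,b/(b+1)$,
\begin{equation}\label{sand}
\int_a^b\Big[\ln\frac{\lambda}{A^*}-2\Big]_+\frac{d\lambda}{e\lambda}\le\Delta\le\int_a^b(1+\ln\lambda)\frac{d\lambda}{e\lambda}.
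\end{equation}
As $b\to\infty$, uniformly in $a$,
\begin{equation}\label{law}
\Delta=[1+o(1)]\,\frac{\ln^2b-\ln^2a}{2e}.
\end{equation}
\end{theorem}

For $a=b$ one recovers the recurrence of Refs.~\cite{Ostling,Pigolotti}. For large $a$, Eq.~(\ref{law}) shows that $A^*\to1$ precisely when $b/a-1\ll1/\ln a$. The bounds are informative at realistic sizes too. The auctions of Ref.~\cite{Pigolotti} have between $26$ and $4748$ bids, and on this range (\ref{sand}) gives $5.2<A^*<14.2$.

These results have counterparts in universal coding, which guided ours. Eq.~(\ref{test}) plays the role of Kraft's inequality for codes of the integers \cite{Elias}. The optimum satisfies $q_k=\max_Iw_k(\lambda)/A^*$, which is Shtarkov's normalized maximum likelihood formula \cite{Shtarkov}. The difference is that the laws $w_k(\lambda)$ are here generated by the strategy being optimized, so Shtarkov's theorem does not give optimality. The need to share a resource among scales of an unknown population is also familiar from contention resolution \cite{Willard}.

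We turn to the regret, and write $L=\ln a$, $D=1/a-1/b$ and $\beta=LD$. Let $a$ be large and $b\ge a+1$. Suppose that $R\le\epsilon$ on $I$, where $\epsilon\le\beta$. By (\ref{Rg}), $\gamma\le\Gamma:=\epsilon+1/a$ on $I$, and $\ell:=\ln(1/\Gamma)\ge L-\ln(L+1)$. Insert $\gamma\le\Gamma$ in (\ref{rule}), taking a limit if $b=\infty$, and multiply by $\Gamma$. This yields
\[
\frac1a+\frac{(\ell-3)D}{e}\le\Big(\epsilon+\frac1a\Big)\Big(1+\frac1b\Big).
\]
Since $1/(ab)\le D$, we obtain
\begin{equation}\label{low}
\epsilon\ge\frac{L-\ln(L+1)-3-e}{e(1+1/a)}\,D .
\end{equation}
Theorem~\ref{conv} matches this bound. Moreover, coming close to it forces near equality in (\ref{speed}), which fixes the shape of $\mathbf p$.

\begin{theorem}\label{regret}
As $a\to\infty$, uniformly in $a+1\le b\le\infty$,
\begin{equation}
\inf_{\mathbf p}\sup_IR=\frac{\ln a+O(\ln\ln a)}{e}\Big(\frac1a-\frac1b\Big).
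\end{equation}
Hold $b/a\in(1,\infty]$ fixed, and define
\begin{equation}\label{expo}
\pi_k=\frac{\ln a}{a}\,e^{-\beta k}\quad\text{for }k\le\frac{\ln(b/a)}{\beta},
\end{equation}
and $\pi_k=0$ for larger $k$. Any distributions, depending on $a$, with $\sup_IR\le[1+o(1)]\beta/e$ satisfy $\sum_k|p_k-\pi_k|\to0$.
\end{theorem}

When $b/a$ is close to $1$, the profile (\ref{expo}) is nearly flat and ends near $a/\ln a$, the leading order of the cutoff in Ref.~\cite{Pigolotti}. As the range widens, the profile tilts and the cutoff recedes. For $b=\infty$ it is a pure exponential, and in this case the Poisson assumption can be dropped.

\begin{theorem}\label{geo}
Let $b=\infty$, $\beta=\ln a/a$ and $a\to\infty$. The distribution $p_k=\beta(1+\beta)^{-k}$ has $R\le\gamma\le[1+o(1)]\beta/e$, uniformly in $\lambda\ge a$. The same holds against exactly $m$ opponents, uniformly in $m\ge a$. In that game too, every distribution has regret at least $[1-o(1)]\beta/e$ for some $m\ge a$, and all asymptotically optimal distributions satisfy $\sum_k|p_k-\pi_k|\to0$.
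\end{theorem}

For this distribution $\int v\,d\lambda\to1$. Hence the factor $1/e$ in the sum rule cannot be replaced by a larger one.

In Refs.~\cite{Pigolotti,Juul} the exponential law is attributed to naive players who avoid the cost of high bids. Here it arises although bids cost nothing, and its rate is set by the smallest auction that the strategy must serve. The fitted rate $\beta\approx0.02$ of Ref.~\cite{Juul} corresponds to $a\approx280$, close to the size at which the data leave the equilibrium. This agreement is only suggestive. The formula is asymptotic, and the sizes were announced to the bidders, so the comparison presumes that they made little use of that information.

In summary, a size-blind population faces a sharp limit on how closely it can approach equilibrium. The least advantage it must concede is given exactly by a recurrence. Its worst-case regret over all sizes above a large $a$ is asymptotically at least $\ln a/(ea)$, and only nearly exponential bidding attains this value.

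Our results concern what a strategy can achieve, and do not show that any adaptive dynamics finds the optimum. It would be interesting to know whether learning on auctions of mixed sizes does so, and how finite item values and multiple bids change the bounds. Records that follow individual bidders across sizes could separate size-blindness from slow adaptation.

\newpage
{\large{\bf\noindent Supplementary material for: The cost of ignoring population size in lowest unique bid auctions}}

\section{Construction of size-blind strategies}

We prove Theorem~\ref{conv}. If $\rho(\lambda)\ge\lambda$ throughout $I$, any distribution will do, so assume otherwise. Let $Q_k$ and $c_k$ be computed by (\ref{ck}) from the sequence $\mathbf q$, and put
\[
g_k(\lambda)=\frac1\lambda\ln\frac{\lambda Q_k(\lambda)}{\rho(\lambda)},\qquad F(f)=\ln(e^f-f).
\]
If $\sup_Ig_k>0$, the supremum is attained on a compact set, since $g_k\le\lambda^{-1}\ln[\lambda/\rho(a)]$. Let $\lambda_k$ be the largest maximizer, so that $q_k=g_k(\lambda_k)$. Then
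\begin{equation}\label{pos}
g_{k+1}(\lambda_k)=F(\lambda_kq_k)/\lambda_k>0 .
\end{equation}
By induction, all $q_k$ are defined and positive. By construction, $\lambda c_k(\lambda)\le\rho(\lambda)$ on $I$, with equality at $\lambda_k$.

We first show that $\lambda_{k+1}\ge\lambda_k$. The ratio $F(f)/f$ is increasing. On $(0,1]$ this holds because $F(0)=0$ and
\[
F''=\frac{(2-f)e^f-1}{(e^f-f)^2}>0 .
\]
On $[1,\infty)$ it holds because $F'\ge1>F/f$. Hence
\[
g_{k+1}(\lambda)-g_k(\lambda)=q_k\Big[\frac{F(\lambda q_k)}{\lambda q_k}-1\Big]
\]
increases with $\lambda$. So $g_{k+1}(\lambda)\le g_{k+1}(\lambda_k)$ for $\lambda<\lambda_k$, as needed. Condition (\ref{suff}) has not been used so far.

Next, if $\sum_{j<k}q_j\le1$ and $\lambda\ge1$, then
\begin{equation}\label{lip}
\lambda Q_k'(\lambda)\le(1+\ln\lambda)/e .
\end{equation}
To see this for $k\ge2$, put $f_j=\lambda q_j$, $\phi_j=\phi(f_j)$ and $H=\sum_{j<k}\phi_j$. Since $f^2e^{-f}\le1$, we have $(f_j-1)/(1-\phi_j)\le f_j$. Also $Q_k\le e^{-H}$, and therefore
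\[
\lambda Q_k'=Q_k\sum_{j<k}\frac{(f_j-1)\phi_j}{1-\phi_j}\le e^{-H}\sum_{j<k}\phi_jf_j .
\]
Jensen's inequality gives
\[
\sum_{j<k}\frac{\phi_j}{H}f_j\le\ln\sum_{j<k}\frac{\phi_j}{H}e^{f_j}\le\ln\frac\lambda H .
\]
Now (\ref{lip}) follows from $He^{-H}\le1/e$ and $H\ln(1/H)\le1/e$.

We show by induction on $K$ that $\sum_{k\le K}q_k\le1$. Eq.~(\ref{tele}) at $\lambda_k$ reads $\rho(\lambda_k)q_k=Q_k(\lambda_k)-Q_{k+1}(\lambda_k)$. Summing,
\begin{multline*}
\sum_{k\le K}q_k=\frac1{\rho(\lambda_1)}-\frac{Q_{K+1}(\lambda_K)}{\rho(\lambda_K)}\\
+\sum_{k=2}^K\Big[\frac{Q_k(\lambda_k)}{\rho(\lambda_k)}-\frac{Q_k(\lambda_{k-1})}{\rho(\lambda_{k-1})}\Big].
\end{multline*}
The first term is at most $1/\rho(a)$. By (\ref{pos}), the subtracted term exceeds $1/\lambda_K\ge1/b$. The induction hypothesis allows us to use (\ref{lip}) for $k\le K$. As $\rho$ is nondecreasing, each bracket is at most
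\[
\frac{Q_k(\lambda_k)-Q_k(\lambda_{k-1})}{\rho(\lambda_k)}\le\frac1e\int_{\lambda_{k-1}}^{\lambda_k}\frac{1+\ln\lambda}{\lambda\rho(\lambda)}\,d\lambda .
\]
These intervals do not overlap, so (\ref{suff}) completes the induction.

If a mass $s=1-\sum_kq_k>0$ is left over, choose $K$ with $q_K\le s$ and take
\[
\mathbf p=(q_1,\dots,q_{K-1},s,q_K,q_{K+1},\dots).
\]
The inserted number wins with chance $e^{-\lambda s}Q_K\le c_K$. Earlier chances are unchanged, and later ones are multiplied by $1-\phi(\lambda s)<1$. Thus $A\le\rho$ on $I$. \hfill$\square$

\section{Exact optimum on a finite range}

We prove Theorem~\ref{exact}. Take a constant $\rho\in(0,b)$ and keep the notation of the previous section. We claim that
\begin{equation}\label{one}
\lambda_k<b\quad\Longrightarrow\quad\lambda_kq_k\ge1 .
\end{equation}
Assume this for all $j<k$, and let $\lambda_k<b$. Then $\lambda_kq_j\ge\lambda_jq_j\ge1$ for $j<k$, so $Q_k'(\lambda_k)\ge0$. The function $\ln(\lambda Q_k/\rho)-\lambda q_k$ is nonpositive on $I$ and vanishes at $\lambda_k$. Its right derivative there is thus nonpositive, which gives $q_k\ge1/\lambda_k$ and proves the claim.

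Some index $K$ has $bq_K<1$. Otherwise $1/b\le q_k\le q_1$ for all $k$, so $Q_k\to0$ uniformly on $I$, contradicting $q_k>0$. By (\ref{one}), such an index has $\lambda_K=b$.

Whenever $\lambda_K=b$, we have $bc_k(b)=\rho$ for all $k\ge K$. Eq.~(\ref{tele}) then shows that $\mathbf q$ is summable, so $Q_\infty(b)=\lim_kc_k(b)=\rho/b$ and
\begin{equation}\label{tail}
\sum_{k\ge K}q_k=\frac{Q_K(b)}\rho-\frac1b .
\end{equation}
Each $q_k$ is continuous in $\rho$, and the condition $bq_K<1$ is open. Hence $M(\rho)=\sum_kq_k$ is continuous, by (\ref{tail}). As $\rho\to0$, $M\ge q_1\to\infty$. As $\rho\to b$, $q_1\to0$, so (\ref{tail}) holds with $K=1$ and $M\to0$. We can therefore fix a $\rho$ with $M(\rho)=1$. The corresponding $\mathbf q$ has $\max_IA=\rho$.

Let $\mathbf p$ be any distribution with $A\le\rho$ on $I$, and mark its quantities by a tilde. We show that $\mathbf p=\mathbf q$. This proves that $\rho=A^*$, and that both $\rho$ and the minimizer are unique.

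Let $K$ be the first index with $\lambda_K=b$. Suppose that $k\le K$ and $p_j\ge q_j$ for all $j<k$. By (\ref{one}), $\lambda_kp_j\ge\lambda_kq_j\ge1$ for these $j$, so $\tilde Q_k(\lambda_k)\ge Q_k(\lambda_k)$. The constraint $\lambda_k\tilde c_k(\lambda_k)\le\rho$ then forces $p_k\ge q_k$. By induction, $p_k\ge q_k$ for $k\le K$, and $\tilde Q_K(b)\ge Q_K(b)$. At size $b$, Eqs.~(\ref{tele}) and (\ref{tail}) give
\begin{align*}
\rho\sum_{k\ge K}p_k&\ge\sum_{k\ge K}bp_k\tilde c_k=\tilde Q_K-\tilde Q_\infty\\
&\ge Q_K-\frac\rho b=\rho\sum_{k\ge K}q_k .
\end{align*}
Both sequences sum to $1$. Hence $p_k=q_k$ for $k<K$, and equality holds throughout the display. In particular $\tilde Q_\infty=\rho/b$, and $\tilde c_k=\rho/b$ for every $k\ge K$ with $p_k>0$. The same is true if $p_k=0$, since then $\tilde c_k=\tilde Q_k\ge\tilde Q_\infty$. So $p_k=b^{-1}\ln(b\tilde Q_k/\rho)$ for all $k\ge K$, and $\mathbf p=\mathbf q$ by induction.

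The upper bound in (\ref{sand}) is Theorem~\ref{conv} with constant $\rho$. If $b\le e^2A^*$, the lower bound only says that $A^*\ge b/(b+1)$, which follows from (\ref{Rg}). Otherwise insert $\gamma\le A^*/\lambda$ in (\ref{rule}) on $[a',b]$, where $a'\ge a$ and $a'>e^2A^*$, and let $a'$ tend to $\max(a,e^2A^*)$.

Finally, the upper bound gives $A^*=O(\ln^2b)$. Both sides of (\ref{sand}) thus equal $\ln(b/a)\,[\ln(ab)+O(\ln\ln b)]/(2e)$, which is (\ref{law}). \hfill$\square$

\section{Minimal regret and exponential shape}

We prove Theorem~\ref{regret}. The lower bound is (\ref{low}). For the upper bound, take
\[
\epsilon=\frac{(L+5)D}{e},\qquad\rho(\lambda)=\frac{\lambda(1+\epsilon\lambda)}{\lambda+1}.
\]
The function $\rho$ is increasing, and $A\le\rho$ implies $R\le\epsilon$ by (\ref{Rg}). It remains to check (\ref{suff}). On $I$,
\[
\epsilon+1/\lambda\ge\epsilon+1/a-D\ge(\epsilon+1/a)(1-e/L).
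\]
Also $\int_a^b(1+\ln\lambda)\lambda^{-2}d\lambda\le(L+2)D$. So the left side of (\ref{suff}), multiplied by $1+\epsilon a$, is at most
\begin{multline*}
1+\frac1a+\frac{aD}{e}\,\frac{(L+2)(1+1/a)}{1-e/L}\\
=1+\frac1b+\frac{aD}{e}\,[L+2+e+o(1)].
\end{multline*}
As $2+e<5$, for large $a$ this is below $1+1/b+\epsilon a$, and hence below $(1+1/b)(1+\epsilon a)$.

Now fix $\sigma=1-a/b\in(0,1]$, so that $\beta=\sigma L/a$, and assume $\sup_IR\le[1+o(1)]\beta/e$. Since $1/a=o(\beta)$, we have $\gamma\le\Gamma$ on $I$ for some $\Gamma=[1+o(1)]\beta/e$. Then $I\subset G$ and $\ell=\ln(1/\Gamma)=[1+o(1)]L$. By (\ref{speed}),
\begin{equation}\label{v0}
u'\ge\frac{\Gamma}{c_\kappa}v_0\ge v_0,\qquad v_0=\frac{\ell-2}{e\lambda^2\Gamma}=\frac{1+o(1)}{D\lambda^2}.
\end{equation}
The integral of $v_0$ over $I$ tends to $1$, while $0\le u\le1$. Consequently $\int_I(u'-v_0)\,d\lambda\to0$, the interval $u(I)$ has length $1-o(1)$, and uniformly on $I$
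\begin{equation}\label{ul}
a/\lambda=1-\sigma u(\lambda)+o(1).
\end{equation}

Let $k(x)$ be the cell containing $x$, and $P(x)=p_{k(x)}$. Fix $\delta\in(0,1)$ and consider $x\in[0,1-\delta]$. Apply (\ref{crowd}) at the size with $u(\lambda)=x$, or at $\lambda=a$ if $x<u(a)$. It shows that no cell before $x$ is empty and, with (\ref{ul}), that uniformly
\begin{equation}\label{Plow}
P(x)\ge(L/a)\,[1-\sigma x-o(1)].
\end{equation}

For the reverse inequality, let $B$ be the set of $\lambda\in I$ with $c_\kappa<\Gamma/2$. On $B$, Eq.~(\ref{v0}) gives $u'\le2(u'-v_0)$, so the measure of $u(B)$ tends to zero. Outside $B$ we have $e^{-\lambda p_\kappa}\ge c_\kappa\ge\Gamma/2$, and hence $p_\kappa\le(\ell+\ln2)/\lambda$. Together with (\ref{ul}) and (\ref{Plow}), this shows that $L/[aP(x)]$ is bounded on $[0,1-\delta]$ and converges there in measure to $1/(1-\sigma x)$.

Each complete cell contributes $1$ to $\int dx/P$. Thus, uniformly on $[0,1-\delta]$,
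\[
\beta k(x)=\int_0^x\frac{\sigma L\,dx'}{aP(x')}+O(\beta)=-\ln(1-\sigma x)+o(1).
\]
For large $a$ this is less than $\ln(b/a)$, so $\pi_{k(x)}=(L/a)[1-\sigma x+o(1)]$. It follows that $\pi_{k(x)}/P(x)\to1$ in measure on $[0,1-\delta]$, and
\[
\sum_k\min(p_k,\pi_k)=\int_0^1\min\Big(1,\frac{\pi_{k(x)}}{P(x)}\Big)dx\ge1-\delta-o(1).
\]
Comparison with an integral gives $\sum_k\pi_k\le1$. Since $\delta$ is arbitrary, $\sum_k|p_k-\pi_k|\to0$. \hfill$\square$

\section{Geometric bids and a fixed number of players}

We prove Theorem~\ref{geo}. All estimates are uniform in $\lambda\ge a$. For $j\ge0$ put $f_j=\lambda\beta(1+\beta)^{-j}$ and $y_j=e^{-f_j}$. Then $y_0\le1/a=\beta/L$ and $y_{j-1}=y_j^{1+\beta}$, and
\[
y_j-y_{j-1}=y_j(1-e^{-\beta f_j})\le\beta\phi(f_j).
\]
To each $k\ge1$ attach the window $W_k=\{i+1,\dots,k\}$, where $i=\max(0,k-n)$ and $n=\lceil1/(\beta\sqrt L)\rceil$. Its total probability is at most $n\beta=o(1)$.

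Let $k_0$ be the last index with $y_{k_0}\le a^{-1/2}$. Then $k_0\ge1$ and $y_{k_0}\ge a^{-(1+\beta)/2}$. For $k\le k_0$ there are two cases. If $i=0$, then $y_i\le\beta/L$. Otherwise $y_i\le y_k^{1+n\beta}\le\eta y_k$, with $\eta=e^{-\sqrt L/2}$. In both cases
\begin{equation}\label{win}
\sum_{j\in W_k}\phi(f_j)\ge\frac{y_k-y_i}{\beta}\ge(1-\eta)\frac{y_k}\beta-\frac1L .
\end{equation}

A bid $k\le k_0$ wins only if no opponent bids $k$ and no other number in $W_k$ has a unique bid. Since $\phi(f_k)\le\phi(L/2)=o(1)$, Eq.~(\ref{win}) bounds the probability of this event by
\[
[1+o(1)]\,y_k\,e^{-(1-\eta)y_k/\beta}\le[1+o(1)]\,\beta/e .
\]
A bid $k>k_0$ wins only if no number in $W_{k_0}$ has a unique bid. By (\ref{win}), this event has probability at most $\exp(-a^{1/3})=o(\beta)$ for large $a$. This proves the Poisson bound.

The bids of exactly $m$ opponents have the law of the Poisson bids of size $m$, conditioned on their total being $m$. Each event above depends only on the bids in one window, of total probability $s=o(1)$. The number $Z$ of bids outside the window is independent of them and is Poisson with mean $m(1-s)$. Conditioning therefore multiplies the probability of the event by at most
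\[
\frac{\max_j\Pr(Z=j)}{e^{-m}m^m/m!}=\frac{1+o(1)}{\sqrt{1-s}}=1+o(1),
\]
by Stirling's formula, uniformly in $m\ge a$. The upper bound thus carries over.

Conversely, suppose that $\mathbf p$ has regret at most $\epsilon$ against every $m\ge a$. By symmetry, a player who follows $\mathbf p$ wins with probability at most $1/(m+1)$. So no number wins with probability above $\epsilon+1/a$. Put $a'=a+a^{2/3}$. By the Chernoff bound, a Poisson variable of mean $\lambda\ge a'$ falls below $a$ with probability at most $\exp(-a^{1/3}/4)$. Averaging over $m$ gives
\[
R(\lambda)\le\gamma(\lambda)\le\epsilon+o(\beta)\qquad(\lambda\ge a').
\]
Now apply Theorem~\ref{regret} on $[a',\infty)$. Replacing $a$ by $a'$ changes $\beta$ by a factor $1+o(1)$, and changes the profile (\ref{expo}) by $o(1)$ in total variation. Both remaining claims follow. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{challet} D. Challet, M. Marsili, and Y.-C. Zhang, {\em Minority Games} (Oxford University Press, Oxford, 2005).
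\bibitem{Myerson98} R. B. Myerson, Int. J. Game Theory {\bf 27}, 375 (1998).
\bibitem{Ostling} R. \"Ostling, J. T.-y. Wang, E. Y. Chou, and C. F. Camerer, Am. Econ. J.: Microecon. {\bf 3}(3), 1 (2011).
\bibitem{Pigolotti} S. Pigolotti, S. Bernhardsson, J. Juul, G. Galster, and P. Vivo, Phys. Rev. Lett. {\bf 108}, 088701 (2012); arXiv:1105.0819.
\bibitem{Mohlin15} E. Mohlin, R. \"Ostling, and J. T.-y. Wang, Econ. Lett. {\bf 134}, 53 (2015).
\bibitem{Baek} S. K. Baek and S. Bernhardsson, Fluct. Noise Lett. {\bf 9}, 61 (2010); arXiv:1001.1065.
\bibitem{Mohlin20} E. Mohlin, R. \"Ostling, and J. T.-y. Wang, Games Econ. Behav. {\bf 120}, 225 (2020).
\bibitem{Juul} J. Juul, A. Kianercy, S. Bernhardsson, and S. Pigolotti, Phys. Rev. E {\bf 88}, 022806 (2013); arXiv:1303.5656.
\bibitem{Flitney} A. P. Flitney, Fluct. Noise Lett. {\bf 8}, C1 (2008); arXiv:0801.1535.
\bibitem{Elias} P. Elias, IEEE Trans. Inf. Theory {\bf 21}, 194 (1975).
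\bibitem{Shtarkov} Yu. M. Shtarkov, Probl. Inf. Transm. {\bf 23}, 175 (1987).
\bibitem{Willard} D. E. Willard, SIAM J. Comput. {\bf 15}, 468 (1986).
\end{thebibliography}

\end{document}
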